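# Tight Integrality Gaps for All Subexponential LP and SDP Relaxations of Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a linear or semidefinite relaxation of Vertex Cover must be in order to have integrality gap below 2. The relaxation may depend arbitrarily on a graph, and it is evaluated on the induced subgraphs of that graph.

Schoenebeck, Trevisan and Tulsiani prove that the gap $2-\varepsilon$ survives $\Omega_\varepsilon(n)$ rounds of the Lovász-Schrijver LP hierarchy. For arbitrary linear programs, the size lower bounds known at this factor have the form $2^{n^\delta}$ for a small $\delta>0$. Pelleriti and Pokutta prove a bound of $2^{\Omega(n)}$ for arbitrary semidefinite programs, at factors below $7/6$.

For every fixed $\varepsilon>0$ we construct bounded-degree graphs on $n$ vertices for which every linear or semidefinite relaxation with gap at most $2-\varepsilon$ has size $2^{\Omega_\varepsilon(n)}$. The factor and the order of the exponent are both optimal. For every fixed $k$, the same holds for $k$-uniform hypergraphs with the factor $k-\varepsilon$.

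## 1 Introduction

The lift-and-project method of Lovász and Schrijver [LS91], called LS, tightens a linear relaxation at the price of a larger program. Its semidefinite version LS$_+$ and the Sherali-Adams and Lasserre hierarchies offer similar trade-offs. An integrality gap for a hierarchy rules out one recipe for writing relaxations. A lower bound for *extended formulations*, in the sense of Yannakakis [Yan91], rules out every choice of auxiliary variables and constraints up to a given size.

The standard linear program for Vertex Cover has gap at most 2. Improving on Arora, Bollobás, Lovász and Tourlakis [ABLT06], Schoenebeck, Trevisan and Tulsiani [STT06] show that the gap is still $2-\varepsilon$ after $\Omega_\varepsilon(n)$ rounds of LS. Later results for stronger hierarchies give up either rounds or part of the gap. The gap $2-\varepsilon$ survives $n^{\delta(\varepsilon)}$ rounds of Sherali-Adams [CMM09] and $\Omega(\sqrt{\log n/\log\log n})$ rounds of LS$_+$ [GMPT10]. In the Lasserre hierarchy, the gap $7/6-\varepsilon$ survives linearly many rounds [Sch08], and the gap $1.36$ survives $n^\delta$ rounds [Tul09]. For $k$-uniform hypergraphs, the gap $k-1-\varepsilon$ survives linearly many rounds of LS$_+$ [AAT05].

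Results for arbitrary relaxations make a similar compromise. Bazzi, Fiorini, Pokutta and Svensson [BFPS19] prove that linear programs with gap $2-\varepsilon$ need size $n^{\Omega(\log n/\log\log n)}$, and the lifting theorem of Kothari, Meka and Raghavendra [KMR17] raises this to $2^{n^{\delta(\varepsilon)}}$. Following work on semidefinite programs by Lee, Raghavendra and Steurer [LRS15] and by Kothari and Lin [KL26], Pelleriti and Pokutta [PP26] obtain the bound $2^{\Omega(n)}$ for every fixed factor below $7/6$.

A recent preprint of OpenAI [Ope26] proves that approximating Vertex Cover within $2-\varepsilon$ is NP-hard. That reduction raises the instance size to a power that grows as $\varepsilon$ decreases, so it does not preserve a linear exponent.

### Our Result

For every fixed $\varepsilon>0$ and all large $n$, we construct an $n$-vertex graph of bounded degree such that every linear or semidefinite relaxation of size at most $2^{c_\varepsilon n}$ has gap at least $2-\varepsilon$ on one of its induced subgraphs. For $k$-uniform hypergraphs, with $k$ fixed, we obtain the gap $k-\varepsilon$.

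The standard linear program has gap at most $k$, and the convex hull of all covers has a formulation of size $2^n$. Hence neither the factor nor the order of the exponent can be improved. Our constant $c_\varepsilon>0$ is very small, and we do not try to optimize it.

The proof is a reduction of linear size from systems of linear equations placed on a high-dimensional expander. It uses two substantial results as black boxes: the rank lower bound of [PP26], and the complexes of Kaufman and Oppenheim [KO18].

From [Ope26] we take three ideas: to build vertices from sums of random tables, to turn an independent set into a Lipschitz function, and to read labels off the gradient of that function. The decoding in [Ope26] needs independently chosen constraints, which is the source of its polynomial blow-up. Our main contribution, Lemma 9, is a decoding argument that works when each variable occurs in only a constant number of tuples. High-dimensional expanders have been used before as sparse substitutes for product spaces [DK17, BMVY25] and as a source of hard linear systems [DFHT21].

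### Hierarchies versus Arbitrary Relaxations

Level $c'n$ of the Lasserre hierarchy has size at most $2^{cn}$ when $c'$ is small enough in terms of $c$, and a feasible solution for a graph restricts to a feasible solution for each induced subgraph. Up to a constant shift in the level, this hierarchy is at least as tight as LS, LS$_+$ and Sherali-Adams [Lau03]. Our result therefore contains the Vertex Cover theorem of [STT06] and its analogues for the other hierarchies.

The paper [STT06] also proves a gap of $1/2+\varepsilon$ for Max Cut after linearly many rounds of LS. That statement does not extend to arbitrary relaxations, since linear programs of subexponential size beat $1/2$ for Max Cut [HST20]. We consider only Vertex Cover.

## 2 Linear and Semidefinite Formulations

Let $G$ be a $k$-uniform hypergraph; graphs are the case $k=2$. A *vertex cover* is a set that meets every edge, and an *independent set* is a set that contains no edge. For $U\subseteq V(G)$, let $\mathrm{vc}(U)$ be the size of a minimum vertex cover of the induced hypergraph $G[U]$. This is also the minimum of $|C\cap U|$ over the covers $C$ of $G$.

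We use the model of [BPZ19, BFPS19, PP26]. A *formulation of size $r$* for $G$ consists of

- a set $\mathcal S$ in a real vector space, defined by linear equations and one $r\times r$ linear matrix inequality;
- a point $p_C\in\mathcal S$ for each vertex cover $C$ of $G$;
- an affine function $\Lambda_U$ for each $U\subseteq V(G)$, such that $\Lambda_U(p_C)=|C\cap U|$ for all $C$.

A linear program with $r$ inequalities is the special case of a diagonal matrix. The *value* of the formulation on $U$ is $\mathrm{val}(U)=\inf_{\mathcal S}\Lambda_U$. The formulation has *gap at most $\alpha$* if $\mathrm{vc}(U)\le\alpha\cdot\mathrm{val}(U)$ for every $U$.

The *psd rank* of a nonnegative matrix $Z$ is the least $r$ such that $Z_{xy}=\mathrm{tr}(A_xB_y)$ for some positive semidefinite $r\times r$ matrices $A_x,B_y$. It is subadditive, it does not grow when rows or columns are deleted or repeated, and it is at most the number of distinct columns. We quote two facts about it.

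**Fact A** ([Yan91, GPT13, BPZ19]; see [PP26, Theorem 2.4]). *Suppose that a formulation of size $r$ has $\mathrm{val}(U)\ge\beta$ for all $U$ in a family $\mathcal U$. Then the matrix $(|C\cap U|-\beta)$, indexed by the sets $U\in\mathcal U$ and the covers $C$, is nonnegative and has psd rank at most $r+1$.*

A finite family of strings is *$d$-wise uniform* if a uniformly chosen member is uniformly distributed on every set of at most $d$ coordinates. We write $\mathrm{dist}$ for Hamming distance.

**Fact B** ([PP26, Main Theorem 1 and Example 1.2]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $(u_x)$ and $(v_y)$ be $2d$-wise uniform families in $\{0,1\}^N$, with $d\ge1$. Let $0<\eta\le1$, and suppose that $Z_{xy}=\mathrm{dist}(u_x,v_y)/N-\eta$ is nonnegative for all $x,y$. Then*
$$\eta\exp(c_1d\eta^{3/2})\le c_2\,(\mathrm{rank}_{\rm psd}Z)^2 .$$

## 3 Our Results

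Let $E$ be a finite set of *types*, and let $V_e$, $e\in E$, be disjoint finite sets of *sites*. A *complex* is a set $X\subseteq\prod_eV_e$ in which every site occurs. Its members $T=(T_e)_{e\in E}$ are called *faces*, and $T_A$ denotes the restriction of $T$ to $A\subseteq E$. The *degree* of $X$ is the largest number of faces through a site. A *bond* is a pair of distinct sites that lie in a common face. Random faces are always uniform in $X$.

We call $X$ *$\lambda$-mixing* if the following holds for all $A\subset E$ and $\ell\notin A$. Conditioned on any value of $T_A$, every function $\phi$ of $T_\ell$ and every function $\psi$ of $T_{E\setminus\{\ell\}}$ satisfy
$$|\mathrm{Cov}(\phi,\psi)|\le\lambda\sqrt{\mathrm{Var}\,\phi\cdot\mathrm{Var}\,\psi}.$$
This is a variant of the approximate product spaces of [GLL22].

Fix finite alphabets $\Sigma_e$, and let $\Sigma=\prod_e\Sigma_e$. An *assignment* $y$ gives each site of type $e$ a symbol in $\Sigma_e$. We write $Y$ for the set of assignments, and $y|_T\in\Sigma$ for the restriction of $y$ to a face. A *constraint system* $\Psi$ specifies the allowed pairs of symbols on each bond.

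Suppose that each site $w$ is given a list $L(w)$ of symbols. The lists *hit* a face if, for some bond $\{v,w\}$ of that face, $L(v)\times L(w)$ contains an allowed pair. We call $\Psi$ *$(K,\kappa)$-sound* if lists of size at most $K$ never hit more than a $\kappa$ fraction of the faces.

**Lemma 1** *For every $E$ with $|E|\ge3$, every integer $K\ge1$ and all $\kappa,\lambda\in(0,1)$, there are constants $\Delta,\rho\in\mathbb N$ and $\delta>0$, finite $\mathbb F_2$-vector spaces $\Sigma_e$, and a sequence of $\lambda$-mixing complexes of degree at most $\Delta$, whose sizes tend to infinity with bounded consecutive ratios, for which the following holds.*

*Each complex $X$ in the sequence has an $\mathbb F_2$-linear map $A$ on $Y$ that outputs $\rho$ bits for each bond $\{v,w\}$, these bits depending only on $y_v$ and $y_w$. There is a vector $b_0$ such that:*

1. *the family $(Ay)_{y\in Y}$ is $\lfloor\delta|X|\rfloor$-wise uniform;*
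2. *for every $b\in b_0+A(Y)$, the constraint system $Ay=b$ is $(K,\kappa)$-sound.*

**Lemma 2** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there are $E$ with $|E|\ge3$, an integer $K$, and $\kappa,\lambda\in(0,1)$ with the following property. For every $\lambda$-mixing complex $X$ with types $E$ and all finite alphabets, there are a $k$-uniform hypergraph $G$, a partition of its vertices into equal clouds $G_T$ ($T\in X$), an integer $W\ge1$, and vertex covers $C_y$ ($y\in Y$), such that:*

1. *$W$ and the cloud size depend only on $k,\varepsilon$ and the alphabets. The maximum degree of $G$ is bounded in terms of these and the degree of $X$.*
2. *$C_y\cap G_T$ depends on $y$ only through $y|_T$.*
3. *For every $(K,\kappa)$-sound system $\Psi$ there is a set $U$, with exactly $W$ vertices in each cloud, such that $\mathrm{vc}(U)\ge(1-2\varepsilon)|U|$ and*
$$|C_y\cap U\cap G_T|\le(1/k+2\varepsilon)W$$
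*whenever $y$ satisfies $\Psi$ on all bonds of $T$.*

**Theorem 3** *For every $k\ge2$ and $\zeta\in(0,1)$, there are $c>0$ and $D$ such that, for all sufficiently large $n$, some $k$-uniform hypergraph $G$ with $n$ vertices and maximum degree at most $D$ has the following property. For every linear or semidefinite formulation for $G$ of size at most $2^{cn}$, there is a set $U$ of at least $cn$ vertices with*
$$\mathrm{vc}(U)\ge(1-\zeta)|U|\qquad\text{and}\qquad\mathrm{val}(U)<(1/k+\zeta)|U|.$$

PROOF: Apply Lemma 2 with $\varepsilon=\zeta/3$, and then Lemma 1 with the resulting $E,K,\kappa,\lambda$. Implicit constants below depend only on $k$ and $\zeta$. Take the largest complex $X$ in the sequence whose hypergraph has at most $n$ vertices, and add isolated vertices to reach $n$. Then $|X|=\Theta(n)$, and the hypergraph has bounded degree.

For $b\in b_0+A(Y)$, let $U_b$ be the set that Lemma 2 gives for the system $Ay=b$. It has $W|X|$ vertices, and $\mathrm{vc}(U_b)\ge(1-\zeta)|U_b|$. Suppose that a formulation of size $r$ has $\mathrm{val}(U_b)\ge(1/k+3\varepsilon)W|X|$ for all these $b$. It suffices to prove that $r\ge2^{\Omega(n)}$.

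Let $\nu_T(b,y)$ count the bits on the bonds of $T$ at which $b$ and $Ay$ differ. Define three matrices with rows $b$ and columns $y$:
$$\begin{aligned}
Z_1&=|C_y\cap U_b|-(1/k+3\varepsilon)W|X|,\\
Z_2&=\sum_{T\in X}\Big((1/k+2\varepsilon)W+W\nu_T(b,y)-|C_y\cap U_b\cap G_T|\Big),\\
Z_3&=W\Big(\Delta\cdot\mathrm{dist}(b,Ay)-\sum_{T\in X}\nu_T(b,y)\Big).
\end{aligned}$$
By Fact A, $Z_1$ is nonnegative and has psd rank at most $r+1$.

Each summand of $Z_2$ is nonnegative. When $\nu_T=0$ this follows from part 3 of Lemma 2, and otherwise it follows from $|U_b\cap G_T|=W$. The summand depends on $y$ only through $y|_T$, so its psd rank is at most $|\Sigma|$.

Every bond lies in at most $\Delta$ faces. Hence $Z_3$ is a sum over bonds of nonnegative matrices, each of which depends on only two symbols of $y$. It follows that $Z_2+Z_3$ has psd rank $O(n)$.

Let $N=\Theta(n)$ be the number of output bits of $A$, and put $\eta=\varepsilon|X|/(\Delta N)=\Omega(1)$. Then
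$$Z_1+Z_2+Z_3=W\Delta N\left(\frac{\mathrm{dist}(b,Ay)}N-\eta\right).$$
This matrix is nonnegative, so in particular $\eta\le1$. The families $(b_0+Ax)_{x\in Y}$ and $(Ay)_{y\in Y}$ are both $\Omega(n)$-wise uniform. Fact B now gives $r+O(n)\ge2^{\Omega(n)}$. $\square$

Taking $\zeta$ small, we obtain the statement announced in the introduction.

**Theorem 4** *For every fixed $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is an $n$-vertex graph of maximum degree $O_\varepsilon(1)$ for which every linear or semidefinite formulation with gap at most $2-\varepsilon$ has size $2^{\Omega_\varepsilon(n)}$. For fixed $k$, the same holds for $k$-uniform hypergraphs and gap $k-\varepsilon$, with constants that also depend on $k$.*

Lemma 1 combines known constructions and is proved in the appendix. Sections 5 to 8 prove Lemma 2.

## 4 Overview of the Proof

A vertex of $G$ is an event concerning the symbols on one face, and edges join incompatible events, as in [FGLSS96]. The events that fail under an assignment $y$ form the cover $C_y$. The constraint system is used only to select the subset $U$.

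To select it, we identify the types with the edges of a fixed graph $\Gamma$ on $m$ *positions*. A position sees the sites of a face whose types are incident to it, and it holds a random table indexed by the symbols on those sites. Adding up the tables of a random half of the positions gives a function $f$, which assigns $k$ scores of order $\sqrt m$ to an assignment. The selected event says that score number $0$ trails the best score by more than $t=\varepsilon\sqrt m/k$. For an assignment that satisfies the constraints in the face, this event fails with probability about $1/k$.

Given a large independent set, let $F$ be the distance, in the maximum norm, to the functions whose events belong to that set. If $F(f)$ has variance much smaller than $t^2$, then all $k$ cyclic shifts of some $f$ are close to such functions. This is impossible, because under every assignment one of the shifts has the best score in place $0$. The task is thus to show that every Lipschitz function of $f$ has variance much smaller than $m$.

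Large variance forces many large partial derivatives with respect to the table entries, and these point to mutually consistent symbols. To contradict soundness, we need the symbols for a site to come from a short list that depends on that site alone. We cannot achieve this by freezing most of the face, as in [Ope26]. In a complex of bounded degree, freezing even one site confines us to a piece of constant size, and our linear systems are satisfiable on every such piece.

We remove the dependence on other sites in three steps.

1. After smoothing the tables, deleting one position changes the gradient by a bounded amount in Euclidean norm. So each position influences only a bounded number of labels.
2. The site of type $\ell$ disappears from $f$ once both endpoints of $\ell$ are deleted. A symbol shared by two positions can therefore depend essentially on that site only if each of the two is influenced by an endpoint of $\ell$. When $\Gamma$ is a random graph, many shared symbols have no such $\ell$ other than their own type.
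3. In a mixing complex, a symbol that can be guessed with any one other site hidden can be guessed with all other sites hidden.

The last step enlarges the lists by a factor that depends on $m$. This causes no difficulty, since $K$ is chosen after $m$.

## 5 Sums of Random Tables

Let $\Gamma=([m],E)$ be a graph, and let $E_j$ be the set of edges at position $j$. We regard an edge as a two-element subset of $[m]$. Fix a complex $X$ with types $E$, alphabets, a constraint system $\Psi$, an integer $k\ge2$, and $\kappa\in(0,1)$.

A *configuration* is an element $x=(x_0,(x_e)_{e\in E})$ of $\mathbb Z_k\times\Sigma$. A *label* for position $j$ is an element $a$ of $\mathbb Z_k\times\prod_{e\in E_j}\Sigma_e$. We write $x^j$ for the label obtained by restricting $x$. A label $a$ for $j$ is *valid at $T$* if, for all distinct $e,e'\in E_j$, the pair $(a_e,a_{e'})$ is allowed on the bond $\{T_e,T_{e'}\}$.

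Let $g=(g_{j,a})$ be a real vector with one entry for each position and each of its labels. For a face $T$ and a set $P\subseteq[m]$, define $f_{T,P,g}:Y\times\mathbb Z_k\to\mathbb R$ by
$$f_{T,P,g}(y,z)=\sum_{j\in P}g_{j,x^j}\,\mathbf 1[x^j\text{ is valid at }T],\qquad\text{where }x=(z,y|_T).$$

We choose $T$, $P$ and $g$ independently. The set $P$ is a uniform subset of $[m]$, and
$$g=\gamma+\sqrt\kappa\,\xi .$$
All entries of $\gamma$ and $\xi$ are independent. Those of $\gamma$ are uniform on $[-1,1]$, and those of $\xi$ have density $p(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$.

**Claim 5** *Let $\varepsilon>0$ and $t=\varepsilon\sqrt m/k$, and let $m$ be sufficiently large in terms of $k,\varepsilon,\kappa$. If $y$ satisfies $\Psi$ on all bonds of $T$, then $f=f_{T,P,g}$ satisfies*
$$\Pr_{P,g}\big[f(y,0)\ge\max_zf(y,z)-t\big]\le1/k+\varepsilon .$$

PROOF: The $k$ values $f(y,z)$ are exchangeable, so $f(y,0)$ is the unique maximum with probability at most $1/k$. In every other case the event requires $0\le f(y,z)-f(y,0)\le t$ for some $z\ne0$.

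All labels involved are valid. Hence this difference is a sum of $m$ independent, identically distributed, centered variables. Their law depends only on $\kappa$, and their variance is at least $1/3$. By the central limit theorem, the probability that the sum lies in $[0,t]$ tends to a limit of at most $\sqrt{3/(2\pi)}\,\varepsilon/k<\varepsilon/k$. A union bound over $z$ completes the proof. $\square$

Let $F:\mathbb R^{Y\times\mathbb Z_k}\to\mathbb R$ be 1-Lipschitz in the maximum norm, and put
$$H_{T,P}(\gamma)=\mathbb E_\xi\,F(f_{T,P,\gamma+\sqrt\kappa\xi}).$$
The density $p$, extended by zero, is continuously differentiable, and therefore so is $H_{T,P}$. Fix $\gamma$ with entries in $[-1,1]$, and write
$$h_{j,a}(T,P)=\frac{\partial H_{T,P}}{\partial\gamma_{j,a}}(\gamma).$$
For a function $h$ of $P$, all norms refer to the uniform distribution of $P$, and
$$\mathrm{Inf}_i(h)=\tfrac14\,\mathbb E_P\big(h(P\cup\{i\})-h(P\setminus\{i\})\big)^2 .$$

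**Claim 6** *The derivatives have the following properties.*

1. *If $a$ is not valid at $T$, then $h_{j,a}(T,P)=0$. For all $T,P$ there is a nonnegative measure $\mu_{T,P}$ on configurations, of total mass at most 1, such that $|h_{j,a}(T,P)|\le\mu_{T,P}\{x:x^j=a\}$ for all $j,a$. In particular, $\sum_a|h_{j,a}(T,P)|\le1$ for each $j$.*
2. *If $\ell\in E$ and $P\cap\ell=\emptyset$, then $h_{j,a}(T,P)$ depends on $T$ only through $T_{E\setminus\{\ell\}}$.*
3. *For all $T$ and $i$, we have $\sum_{j,a}\mathrm{Inf}_i(h_{j,a}(T,\cdot))\le10/\kappa$.*

PROOF: The function $f_{T,P,g}$ is linear in $g$, and $F$ is 1-Lipschitz. So for every direction $u$,
$$\Big|\sum_{j,a}h_{j,a}u_{j,a}\Big|\le\|f_{T,P,u}\|_\infty=\max_x\Big|\sum_{j\in P}u_{j,x^j}\mathbf 1[x^j\text{ is valid at }T]\Big| .$$
By the Hahn-Banach theorem, the linear form on the left is a combination of the linear forms on the right, with coefficients whose absolute values sum to at most 1. Let $\mu_{T,P}(x)$ be the absolute value of the coefficient for $x$. This proves part 1.

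If $P\cap\ell=\emptyset$, then no $E_j$ with $j\in P$ contains $\ell$. The function $f_{T,P,g}$ is then determined by $T_{E\setminus\{\ell\}}$, $P$ and $g$. This proves part 2.

For part 3, differentiate the density to get
$$h_{j,a}(T,P)=-\kappa^{-1/2}\,\mathbb E_\xi\left[F(f_{T,P,g})\,\frac{p'(\xi_{j,a})}{p(\xi_{j,a})}\right].$$
The variables $(p'/p)(\xi_{j,a})$ are independent, with mean zero and second moment $\int_{-1}^115u^2\,du=10$. The entries of $g$ lie in $[-2,2]$, so adding $i$ to $P$ changes $F(f_{T,P,g})$ by at most 2. Bessel's inequality gives, for every $P$,
$$\sum_{j,a}\big(h_{j,a}(T,P\cup\{i\})-h_{j,a}(T,P\setminus\{i\})\big)^2\le40/\kappa .$$
Divide by 4 and average over $P$. $\square$

## 6 Clean Edges and Short Lists

We first choose $\Gamma$. Let $J\subseteq[m]$, and let a set $R_j\subseteq[m]$ be given for each $j\in J$. An edge $e=\{j,j'\}\subseteq J$ of $\Gamma$ is *clean* if no edge other than $e$ meets both $R_j$ and $R_{j'}$.

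**Lemma 7** *For all $\beta\in(0,1)$, all integers $s\ge1$ and all sufficiently large $m$, there is a graph $\Gamma$ on $[m]$ with the following property. If $|J|\ge\beta m$, each $R_j$ has at most $s$ elements, and each position belongs to at most $s$ of the sets $R_j$, then there are at least $m$ clean edges.*

PROOF: Include each pair in $\Gamma$ independently with probability $1/2$. Fix $J$ and $(R_j)$. Each $R_j$ meets at most $s^2$ of the other sets. So for large $m$, at least $\beta^2m^2/3$ pairs $\{j,j'\}\subseteq J$ have $R_j\cap R_{j'}=\emptyset$. We count the clean edges among these pairs.

For such a pair, at most $s^2$ pairs meet both $R_j$ and $R_{j'}$. Hence it is a clean edge with probability at least $2^{-s^2-1}$, and the expected count is $\Omega_{\beta,s}(m^2)$.

Adding or removing a pair $\{i,i'\}$ affects only that pair and the pairs $\{j,j'\}$ with $i\in R_j$ and $i'\in R_{j'}$. It therefore changes the count by at most $s^2+1$. By McDiarmid's inequality, the count is below $m$ with probability $\exp(-\Omega_{\beta,s}(m^2))$. There are at most $2^m(m+1)^{sm}$ choices of $J$ and $(R_j)$, so a union bound applies. $\square$

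Taking $J=[m]$ and all $R_j$ empty shows that $\Gamma$ has at least $m$ edges. The next lemma is the only place where the proof of Lemma 2 uses mixing.

**Lemma 8** *Let $X$ be a $\lambda$-mixing complex with $M\ge2$ types, and let $e$ be one of them. For each type $\ell\ne e$, let $B_\ell(T)\subseteq\Sigma_e$ be a set of size at most $K_0$ that is determined by $T_{E\setminus\{\ell\}}$. Let $\theta\in(0,1)$ and $K\ge K_0\theta^{-M}$. Then there are lists $L(w)$, $w\in V_e$, of size at most $K$, such that*
$$\Pr_T\Big[\bigcap_{\ell\ne e}B_\ell(T)\not\subseteq L(T_e)\Big]\le M(\theta K_0+\lambda K).$$

PROOF: Enumerate the other types as $\ell_1,\dots,\ell_{M-1}$, and let $A_i=E\setminus\{\ell_1,\dots,\ell_i\}$. Define
$$L_1=B_{\ell_1},\qquad L_{i+1}=\big\{\sigma:\Pr[\sigma\in L_i\mid T_{A_{i+1}}]\ge\theta\big\}.$$
By induction, $L_i$ is determined by $T_{A_i}$ and has size at most $K_0\theta^{-(i-1)}\le K$.

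Condition on $T_{A_{i+1}}$. Then $L_{i+1}$ is fixed, $L_i$ is a function of $T_{\ell_{i+1}}$, and $B_{\ell_{i+1}}$ is a function of the other coordinates. Let $u_\sigma$ and $v_\sigma$ be the conditional probabilities that $\sigma\in L_i$ and that $\sigma\in B_{\ell_{i+1}}$. We have $\sum u_\sigma\le K$ and $\sum v_\sigma\le K_0$. By mixing and the Cauchy-Schwarz inequality,
$$\Pr\big[L_i\cap B_{\ell_{i+1}}\not\subseteq L_{i+1}\mid T_{A_{i+1}}\big]\le\sum_{\sigma:\,u_\sigma<\theta}\big(u_\sigma v_\sigma+\lambda\sqrt{u_\sigma v_\sigma}\big)\le\theta K_0+\lambda K .$$
If none of these $M-2$ events occurs, then $\bigcap_\ell B_\ell\subseteq L_{M-1}$. Since $A_{M-1}=\{e\}$, we may take $L=L_{M-1}$. $\square$

## 7 The Main Lemma

**Lemma 9** *For every $\kappa\in(0,1)$ and all sufficiently large $m$, there are a graph $\Gamma=([m],E)$ with $|E|\ge3$, an integer $K$, and $\lambda\in(0,1)$ with the following property. Let $X$ be a $\lambda$-mixing complex with types $E$, and let $\Psi$ be a $(K,\kappa)$-sound system on $X$ over any finite alphabets. Then, for every $k\ge2$ and every $F$ that is 1-Lipschitz in the maximum norm,*
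$$\mathbb E_{T,P}\,\mathrm{Var}_g\,F(f_{T,P,g})\le6\kappa m .$$

PROOF: Set
$$C=10/\kappa,\qquad d=\lceil C/\kappa\rceil,\qquad\tau=\kappa^29^{-d},\qquad s_0=36C/\tau^2,\qquad s=\lceil2s_0/\kappa\rceil .$$
Take $\Gamma$ from Lemma 7, with this $s$ and with $\beta=\kappa/2$. Let $M=|E|$, and set
$$K_0=4/\tau,\qquad\theta=\frac\kappa{2M^2K_0},\qquad K=\lceil K_0\theta^{-M}\rceil,\qquad\lambda=\frac\kappa{2M^2K}.$$

Fix $T,P,\gamma$. Changing all entries of $\xi$ that belong to one position changes $F(f_{T,P,g})$ by at most $2\sqrt\kappa$. By the Efron-Stein inequality, the variance over $\xi$ is at most $\kappa m$. Next, the Poincaré inequality for a product of intervals $[-1,1]$ gives $\mathrm{Var}_\gamma H_{T,P}\le\mathbb E_\gamma\|\nabla H_{T,P}\|_2^2$. By the law of total variance, it is enough to prove that, for every fixed $\gamma$,
$$\mathbb E_T\sum_{j,a}\|h_{j,a}(T,\cdot)\|_2^2\le5\kappa m.\tag{1}$$

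Fix $\gamma$. When the face $T$ is understood, we regard $h_{j,a}$ as a function of $P$. Call the pair $(j,a)$ *heavy at $T$* if $\|h_{j,a}\|_1\ge\tau$, and *light* otherwise.

**Claim 10** *At every face, the light pairs contribute at most $2\kappa m$ to the sum in (1).*

PROOF: Split the Fourier expansion of each $h_{j,a}$ at degree $d$. By part 3 of Claim 6,
$$\sum_{j,a}\|h_{j,a}^{>d}\|_2^2\le\frac1d\sum_i\sum_{j,a}\mathrm{Inf}_i(h_{j,a})\le\frac{Cm}d\le\kappa m .$$
For a light pair, hypercontractivity [O'D14, Chapter 9] and the bound $|h_{j,a}|\le1$ give
$$\|h_{j,a}^{\le d}\|_2^2\le3^d\|h_{j,a}\|_{4/3}^2\le3^d\|h_{j,a}\|_1^{3/2}\le3^d\sqrt\tau\,\|h_{j,a}\|_1=\kappa\|h_{j,a}\|_1 .$$
Finally, $\sum_{j,a}\|h_{j,a}\|_1\le m$ by part 1 of Claim 6. $\square$

To handle the heavy pairs we construct lists. For distinct edges $e,\ell$ of $\Gamma$, let
$$B_{e,\ell}(T)=\big\{a_e:\ j\in e,\ a\text{ a label for }j,\ \mathbb E_P|h_{j,a}(T,P\setminus\ell)|\ge\tau/2\big\}.$$
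By part 1 of Claim 6, each endpoint of $e$ contributes at most $2/\tau$ symbols, so $|B_{e,\ell}(T)|\le K_0$. By part 2, the set is determined by $T_{E\setminus\{\ell\}}$. Applying Lemma 8 to each type $e$ gives a list $L(w)$ of size at most $K$ for every site $w$.

Call a face $T$ *good* if these lists do not hit it and
$$\bigcap_{\ell\ne e}B_{e,\ell}(T)\subseteq L(T_e)\qquad\text{for all }e\in E.\tag{2}$$
Condition (2) fails with probability at most $M^2(\theta K_0+\lambda K)=\kappa$. By soundness, the lists hit $T$ with probability at most $\kappa$. So all but a $2\kappa$ fraction of the faces are good.

At a given face, define
$$R(j,a)=\{i:\mathrm{Inf}_i(h_{j,a})\ge\tau^2/36\}.$$
By part 3 of Claim 6, each position belongs to $R(j,a)$ for at most $s_0$ pairs $(j,a)$.

**Claim 11** *Let $(j,a)$ be heavy at $T$, and let $e\in E_j$. If an edge $\ell\ne e$ is disjoint from $R(j,a)$, then $a_e\in B_{e,\ell}(T)$.*

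PROOF: Write $h=h_{j,a}$ and $\ell=\{i,i'\}$. The Cauchy-Schwarz inequality gives
$$\mathbb E_P|h(P)-h(P\setminus\{i\})|\le\sqrt{\mathrm{Inf}_i(h)}\le\tau/6,$$
and the same holds for $i'$. Conditioning on $i\notin P$ at most doubles the expectation for $i'$, so
$$\mathbb E_P|h(P\setminus\{i\})-h(P\setminus\ell)|\le\tau/3.$$
Hence $\mathbb E_P|h(P\setminus\ell)|\ge\tau-\tau/6-\tau/3=\tau/2$. $\square$

**Claim 12** *If $T$ is good, then for every configuration $x$ there are at most $\kappa m$ positions $j$ such that $(j,x^j)$ is heavy at $T$.*

PROOF: Suppose there are more, and put $R_j=R(j,x^j)$ for each such $j$. Every position lies in at most $s_0\le s$ of these sets. Their total size is therefore at most $s_0m$, and at most $\kappa m/2$ of them have more than $s$ elements. Discarding these leaves a set $J$ of at least $\kappa m/2$ positions to which Lemma 7 applies. There are at least $m$ clean edges, so two of them share an endpoint.

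Let $e=\{j,j'\}$ be any clean edge. Every edge $\ell\ne e$ is disjoint from $R_j$ or from $R_{j'}$. Both $x^j$ and $x^{j'}$ have the symbol $x_e$ in coordinate $e$, so in either case Claim 11 gives $x_e\in B_{e,\ell}(T)$. By (2), we get $x_e\in L(T_e)$.

Now take two clean edges $e,e'$ with a common endpoint $j$. Since $(j,x^j)$ is heavy, the label $x^j$ is valid at $T$. Thus $(x_e,x_{e'})\in L(T_e)\times L(T_{e'})$ is an allowed pair. The lists hit $T$, which contradicts the assumption that $T$ is good. $\square$

At a good face, part 1 of Claim 6 and Claim 12 give
$$\sum_{(j,a)\text{ heavy}}\|h_{j,a}\|_2^2\le\sum_{(j,a)\text{ heavy}}\|h_{j,a}\|_1\le\mathbb E_P\sum_x\mu_{T,P}(x)\,\big|\{j:(j,x^j)\text{ is heavy}\}\big|\le\kappa m .$$
With Claim 10, the sum in (1) is at most $3\kappa m$ at a good face. It is at most $m$ at every face, so its average is at most $3\kappa m+2\kappa m$. This proves (1) and Lemma 9. $\square$

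## 8 The Hypergraph

We now prove Lemma 2. Given $k$ and $\varepsilon$, let $\kappa=\varepsilon^3/(96k^3)$. Choose $m$ large enough for Claim 5 and Lemma 9, and take $\Gamma=([m],E)$, $K$ and $\lambda$ from Lemma 9. None of these choices depends on the alphabets. Given $X$ and the alphabets, set
$$t=\varepsilon\sqrt m/k,\qquad Q=2^{|\Sigma|},\qquad W=\lceil kQ/\varepsilon\rceil .$$

An *event* is a pair $(T,S)$ with $T\in X$ and $S\subseteq\Sigma$. An assignment $y$ *satisfies* it if $y|_T\in S$. The cloud $G_T$ consists of $W$ copies of each of the $Q$ events on $T$. Call a family of faces *connected* if the graph that joins faces sharing a site is connected. A set of $k$ distinct vertices is an edge of $G$ if their faces form a connected family and no assignment satisfies all their events.

Let $C_y$ consist of the vertices whose events are not satisfied by $y$. It is a vertex cover, and part 2 of the lemma holds. If $X$ has degree $\Delta$, then the edges through a vertex stay within $(|E|\Delta)^{k-1}$ clouds, each of size $QW$. This gives part 1.

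For part 3, fix a $(K,\kappa)$-sound system $\Psi$. For $f=f_{T,P,g}$, the inequality
$$f(y,0)<\max_zf(y,z)-t\tag{3}$$
depends on $y$ only through $y|_T$, so it defines an event $(T,S_{T,P,g})$. Let $\pi_T(S)=\Pr_{P,g}[S_{T,P,g}=S]$. For each $T$, round the numbers $W\pi_T(S)$ up or down to integers $n_T(S)$ with $\sum_Sn_T(S)=W$. Let $U$ contain $n_T(S)$ copies of each event $(T,S)$.

If $y$ satisfies $\Psi$ on all bonds of $T$, then Claim 5 gives
$$|C_y\cap U\cap G_T|\le(1/k+\varepsilon)W+Q\le(1/k+2\varepsilon)W .$$
It remains to bound the independent sets.

**Claim 13** *Every independent set $I\subseteq U$ has at most $2\varepsilon|U|$ vertices.*

PROOF: Suppose that $|I|>2\varepsilon W|X|$. Call an event *popular* if at least $k$ of its copies are in $I$. Then
$$|I|\le W\sum_{(T,S)\text{ popular}}\pi_T(S)+kQ|X| .$$
Since $kQ\le\varepsilon W$, the random event $(T,S_{T,P,g})$ is popular with probability greater than $\varepsilon$. Let $\mathcal F$ be the set of functions $f_{T,P,g}$ for which this event is popular.

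We first show that any $k$ members of $\mathcal F$, not necessarily distinct, satisfy (3) at a common assignment. Choose a popular event for each, and split these events into groups according to the connected components of their faces. For each group, popularity lets us choose $k$ distinct vertices of $I$ that are copies of events in the group, with every event of the group represented. These vertices do not form an edge, so some assignment satisfies the whole group. Different groups involve disjoint sets of sites, so their assignments can be combined.

Define $F(f)=\inf_{f'\in\mathcal F}\|f-f'\|_\infty$, which is 1-Lipschitz. For $i\in\mathbb Z_k$, let $f^{(i)}(y,z)=f(y,z+i)$. Shifting $f=f_{T,P,g}$ amounts to permuting the entries of $g$, because validity does not depend on the $\mathbb Z_k$ coordinate of a label. Hence $f$ and $f^{(i)}$ have the same distribution given $T$ and $P$. By Lemma 9,
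$$\mathbb E\big(F(f)-F(f^{(i)})\big)^2\le4\,\mathbb E_{T,P}\mathrm{Var}_gF(f)\le24\kappa m .$$
By Markov's inequality and a union bound, the probability that $|F(f)-F(f^{(i)})|\ge t/2$ for some $i$ is at most $96k\kappa m/t^2=\varepsilon$.

Since $\Pr[f\in\mathcal F]>\varepsilon$, there is an $f\in\mathcal F$ with $F(f^{(i)})<t/2$ for all $i$. Choose $f_i\in\mathcal F$ with $\|f_i-f^{(i)}\|_\infty<t/2$, and an assignment $y$ at which every $f_i$ satisfies (3). Let $i$ maximize $f(y,i)$. Then
$$f_i(y,0)>f(y,i)-t/2=\max_zf^{(i)}(y,z)-t/2>\max_zf_i(y,z)-t,$$
which contradicts (3). $\square$

Thus $\mathrm{vc}(U)\ge(1-2\varepsilon)|U|$, and Lemma 2 is proved.

## A Proof of Lemma 1

In the *link* of a partial face $T_A$, we consider the weighted graph whose random edge is obtained as follows: draw a face conditioned on $T_A$, and take its sites of two distinct random types outside $A$. We use the following properties of the coset complexes of the groups $\mathrm{SL}_M(\mathbb F_p[u]/(u^i))$, with $p$ a large fixed prime and $i\to\infty$.

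**Theorem A.1** ([KO18]; see also [HS19, Sections 3 and 4 and Theorem 5.7]). *For all $M\ge3$ and $\lambda_0>0$, there is a sequence of complexes with $M$ types and uniformly bounded degree, whose sizes tend to infinity with bounded consecutive ratios, such that:*

1. *the type-preserving automorphisms of each complex act transitively on its faces;*
2. *in the link of every $T_A$ with $0\le|A|\le M-2$, the random walk has second largest eigenvalue at most $\lambda_0$.*

**Claim A.2** *These complexes are $M^{3/2}\lambda_0$-mixing.*

PROOF: Condition on $T_A$, and let $M'=M-|A|$. If $M'=1$, then $\psi$ is constant and there is nothing to prove.

First let $\phi$ and $\psi$ be functions of two different free coordinates, each with mean 0 and variance 1. Consider the function on the sites of the link that equals $\phi$ on the first type, $\psi$ on the second, and 0 elsewhere. It has mean zero and Rayleigh quotient $\mathbb E[\phi\psi]/(M'-1)$. Using also $-\psi$, we conclude that functions of two different coordinates have correlation at most $M\lambda_0$ in absolute value, under every conditioning on other coordinates.

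Now let $\phi$ be a function of $T_\ell$, and reveal the other free coordinates one at a time. By the preceding bound, each increment of the Doob martingale of $\phi$ has second moment at most $(M\lambda_0)^2\mathrm{Var}\,\phi$. Hence $\bar\phi=\mathbb E[\phi\mid T_{E\setminus\{\ell\}}]$ has variance at most $M^3\lambda_0^2\,\mathrm{Var}\,\phi$. For any function $\psi$ of $T_{E\setminus\{\ell\}}$ we have $\mathrm{Cov}(\phi,\psi)=\mathrm{Cov}(\bar\phi,\psi)$, and the Cauchy-Schwarz inequality completes the proof. $\square$

PROOF (of Lemma 1): Let $M=|E|$, $\omega=\kappa/M^2$ and $\alpha=\omega/(8K)$. By decreasing $\lambda$, we may assume that $\lambda\le\alpha/2$. Take the complexes of Theorem A.1 with $\lambda_0=\lambda M^{-3/2}$, and let $\Delta$ bound their degrees. Choose $q=2^\rho\ge\max(\Delta,K^2)$ so large that $2K^{2\omega}q^{-3\omega/4}<1$.

The bonds between $V_e$ and $V_{e'}$ form a *block*. By transitivity, the bond $\{T_e,T_{e'}\}$ of a random face is uniform in its block, and all sites of $V_e$ have the same number $d_{e,e'}\le\Delta$ of neighbors in $V_{e'}$.

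A symbol $y_w$ for a site $w$ of type $e$ consists of a vector in $\mathbb F_q^\Delta$ for each type $e'\ne e$. We use only the first $\lfloor\alpha d_{e,e'}\rfloor$ entries of this vector, and read them as the coefficients of a polynomial $y_{w,e'}$ of degree less than $\lfloor\alpha d_{e,e'}\rfloor$. Assign distinct points $z_{w,w'}\in\mathbb F_q$ to the neighbors $w'\in V_{e'}$ of $w$. For a bond with $w\in V_e$ and $w'\in V_{e'}$, define
$$(Ay)_{\{w,w'\}}=y_{w,e'}(z_{w,w'})+y_{w',e}(z_{w',w}).$$
We identify $\mathbb F_q$ with $\mathbb F_2^\rho$. Different blocks use disjoint sets of coefficients, so we can treat them separately. Fix a block, with types $e,e'$ and with $N'\ge|X|/\Delta$ bonds.

*Part 1.* We follow the distance argument for expander codes [SS96]. Consider a nontrivial $\mathbb F_q$-linear dependency among the forms of the block. Let its support be a fraction $\sigma$ of the bonds, and let it touch fractions $u$ of $V_e$ and $u'$ of $V_{e'}$.

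Evaluations at up to $j$ distinct points are linearly independent on the polynomials of degree less than $j$. So at every touched site, the support contains more than an $\alpha$ fraction of that site's bonds in the block. Together with mixing, this gives
$$\alpha\sqrt{uu'}\le\alpha\max(u,u')\le\sigma\le uu'+\lambda\sqrt{uu'} .$$
Hence $\sqrt{uu'}\ge\alpha/2$ and $\sigma\ge\alpha^2/2$.

Set $\delta=\alpha^2/(3\Delta)$. The forms on any set of at most $\delta|X|$ bonds are linearly independent, so their values at a uniform $y$ are jointly uniform. This proves part 1.

*Part 2.* Choose the entries of $b_0$ in the block uniformly at random. The sites of the block contribute at most $2\alpha N'$ coefficients to its equations. Restrict each list to these coefficients, and pad it to a $K$-tuple. There are then at most $q^{2\alpha KN'}=q^{\omega N'/4}$ ways to choose the lists.

For a fixed choice, each bond has an allowed pair in its lists with probability at most $K^2/q$, independently of the other bonds. The probability that some choice succeeds on at least $\omega N'$ bonds is therefore at most
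$$q^{\omega N'/4}\,2^{N'}(K^2/q)^{\omega N'}=\big(2K^{2\omega}q^{-3\omega/4}\big)^{N'}<1 .$$
Fix $b_0$ in every block so that this does not happen. By a union bound over the blocks, any lists of size at most $K$ hit at most an $M^2\omega=\kappa$ fraction of the faces.

Finally, let $b=b_0+Ax$. Subtracting $x_w$ from every member of $L(w)$ turns lists for $Ay=b$ into lists for $Ay=b_0$ that hit the same faces. So the system $Ay=b$ is also $(K,\kappa)$-sound. $\square$
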